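# Robustness Verification of Variational Quantum Circuits Is Fixed-Parameter Tractable, with a Tight Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum circuits (VQCs) can be certified against input perturbations by propagating intervals through the state vector and splitting the input box. This costs time exponential in both the number of qubits and the number of features. We show that a single parameter governs the difficulty of the problem instead. For a circuit with $T$ encoding gates, perturbation radius $\epsilon$ and tolerance $\eta$ on the class margin, let $\kappa=(\epsilon T)^2/\eta$. We construct a relational abstraction with $2^{\tilde O(\kappa)}$ convex cells that is sound, and complete up to $\eta$ for every measurement. It applies to any depth, any number of qubits and any pattern of data re-uploading. On a quantum computer it yields a verifier that runs in time $2^{\tilde O(\kappa)}$ times a fixed polynomial in the circuit size and $1/\eta$. The exponent is optimal up to logarithmic factors. For the number of cells this holds unconditionally. For the running time it holds under the Exponential Time Hypothesis, classical or quantum as appropriate, already on one qubit.

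## 1 Introduction

A VQC classifier turns classical features into rotation angles, interleaves these rotations with trained gates, and reads a class from a final measurement. As with a neural network (NN), a small change of the features can change the class. Assolini, Marzari, Mastroeni and Di Pierro [1] formalized the problem of excluding such changes and proved it NP-hard. They gave a sound interval semantics for VQCs, showed that it is incomplete, and recovered precision by splitting the input box.

Their work raises a basic question: does the linearity of quantum evolution make VQCs easier to verify than NNs? They identify two obstacles, the non-linear encoding and the dependencies that normalization creates among amplitudes, and they suggest ellipsoids as a way to capture the latter. Their own procedure stores $2^n$ intervals for $n$ qubits, and it may need exponentially many boxes in the number of features.

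We answer this question by determining the cost of verification up to logarithmic factors in the exponent. The relevant quantity is the total angle $\epsilon T$ available to the adversary. The *margin* is the probability of the intended class minus that of a competing class.

**Theorem 1.** *Consider a VQC with $n$ qubits and $T$ encoding gates, an $\ell_\infty$ ball of inputs of radius $\epsilon$, and a tolerance $0<\eta\le1$. Let*
$$\kappa=\max\{2,\ (\epsilon T)^2/\eta\}.$$
*The worst-case margin on the ball can be computed to within $\eta$, together with an input that attains it to within $2\eta$,*

*(a) deterministically, in time $2^{O(\kappa\log^8\kappa)}\cdot\mathrm{poly}(2^n,\mathrm{size})$;*

*(b) by a bounded-error quantum algorithm, in time $2^{O(\kappa\log^8\kappa)}\cdot\mathrm{poly}(\mathrm{size},1/\eta)$.*

*Under the Exponential Time Hypothesis (ETH) there is a constant $C$ such that the first factor in (a) cannot be replaced by $2^{\kappa/\log^C\kappa}$, even for $n=1$. Under the quantum ETH the same holds for (b).*

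Here "size" is the bit length of the instance, and the polynomials do not depend on $\kappa$. For bounded $\epsilon T$ and fixed $\eta$, verifying a VQC on the whole ball is therefore no harder, up to a polynomial, than evaluating a quantum circuit. All the mean certified radii reported in [1] have $\epsilon T<1$.

The corresponding statement for NNs is false unless P = NP. The number $T$ is the standard Lipschitz bound for the margin [6], so $\epsilon T$ is a Lipschitz bound times a radius. For a 3-CNF formula, the function $\min_{\text{clauses}}\max_{\text{literals}}(\pm x_j)$ is computed by a small ReLU network and is 1-Lipschitz in $\ell_\infty$. Its maximum on the unit ball is 1 if the formula is satisfiable and 0 otherwise.

**Contributions and Structure.** After the background (Section 2), we put VQCs in a **normal form** (Section 3). Section 4 constructs a **piecewise affine abstraction whose number of pieces depends only on $\kappa$**. An ellipsoid singles out a small subspace, and conditions on that subspace suffice for linearization to be accurate. Any input that violates them reveals a direction in which to move the point of linearization. Section 5 shows that this number of pieces is **nearly optimal**, and that box splitting can be exponentially worse. Section 6 derives the **two verifiers and the matching hardness result**.

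## 2 Background

### 2.1 VQCs and Robustness

We use the language of [1]. A VQC starts from $|0\cdots0\rangle$ and applies fixed gates and encoding gates in any order. The fixed gates are CX and rotations by constant angles. An encoding gate is $\mathtt{Rx}[x_j]$, $\mathtt{Ry}[x_j]$ or $\mathtt{Rz}[x_j]$, that is, $e^{-ix_j\Sigma/2}$ for a one-qubit Pauli operator $\Sigma$. A feature $x_j$ may occur in many gates, and $T$ counts all occurrences. The classes are the values of designated output qubits.

Fix a nominal input $x$, a class $k$ and a competitor $k'$. Define
$$\mathrm{mg}(x')=\Pr[k\mid x']-\Pr[k'\mid x'],\qquad \mathrm{mg}^*=\min_{\|x'-x\|_\infty\le\epsilon}\mathrm{mg}(x').$$
Class $k$ wins on the whole ball exactly when $\mathrm{mg}^*>0$ for every competitor. The promise problem $\eta$-RVVQC asks to distinguish $\mathrm{mg}^*\ge\eta$ from $\mathrm{mg}^*\le-\eta$.

### 2.2 Tools

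We write $|\cdot|$ for the Euclidean norm of real vectors and $\|\cdot\|$ for the norm of states and the operator norm. A *contraction* is a matrix of norm at most 1. We use the following standard results.

- **Three-lines theorem.** If $W\succ0$ and $0\le a\le\frac12$, then $\|W^{-a}XW^a\|\le\|X\|^{1-2a}\|W^{-1/2}XW^{1/2}\|^{2a}$.
- **Golden–Thompson inequality.** For Hermitian $M$ and $G$, $\operatorname{Tr}e^{M+G}\le\operatorname{Tr}(e^Me^G)$.
- **Carathéodory's theorem.** A convex combination of points in $\mathbb R^d$ can be rewritten, in polynomial time, as a convex combination of at most $d+1$ of them.
- **Quasi-linear PCP** ([20], followed by the linear-size reduction to Max-Cut [21]). There are rational constants $\frac12\le c_0<c_1\le1$ and a polynomial-time map from 3-CNF formulas with $\ell$ clauses to loopless multigraphs with $m\le\ell\log^{O(1)}\ell$ edges. The maximum cut has at least $c_1m$ edges if the formula is satisfiable, and at most $c_0m$ otherwise.

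ETH [22] asserts that 3-SAT with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$. The quantum ETH asserts the same for bounded-error quantum algorithms.

## 3 A Normal Form for Variational Quantum Circuits

### 3.1 Rotation Programs

A *rotation program* of dimension $D$ consists of a vector $\psi_0\in\mathbb C^D$ with $\|\psi_0\|\le1$ and Hermitian contractions $H_1,\dots,H_T$. Its semantics is
$$\psi(s)=U_T(s)\psi_0,\qquad U_t(s)=e^{-is_tH_t}\cdots e^{-is_1H_1},\qquad s\in\mathbb R^T.$$
A Hermitian contraction $O$ defines the output $f(s)=\langle\psi(s),O\psi(s)\rangle$.

Every VQC has this form. Let the $t$-th encoding gate have Pauli operator $\Sigma_t$ and read feature $\nu(t)$. At the nominal input, let $F_t$ be the circuit up to and including this gate, and let $F$ be the whole circuit. Put $\psi_0=|0\cdots0\rangle$ and $H_t=F_t^*\Sigma_tF_t$. The final state on input $x+\delta$ is then $F\psi(s)$, where $s_t=\delta_{\nu(t)}/2$. The margin is $f(s)$ for $O=F^*(\Pi^{(k)}-\Pi^{(k')})F$, where $\Pi^{(k)}$ projects onto class $k$. As $\delta$ ranges over the ball, $s$ ranges over a polytope $K$ of diameter $\epsilon\sqrt T$.

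A program can be recentred at any point $y$. With $H_t^y=U_t(y)^*H_tU_t(y)$, induction on $t$ gives
$$\psi(y+\Delta)=U_T(y)\,e^{-i\Delta_TH_T^y}\cdots e^{-i\Delta_1H_1^y}\psi_0.\tag{1}$$

### 3.2 Blocks

For the upper bounds we assume only that $0<\eta\le1$, that $\kappa\ge2$, and that $K\ni0$ is a compact convex set with
$$\operatorname{diam}K\le L/\sqrt T,\qquad L=\sqrt{\kappa\eta}.$$
Let $B=2^h$ be the least power of two with $B\ge256\kappa$. Then
$$h\ge9,\qquad h=O(\log\kappa),\qquad L^2/B\le\eta/256,\qquad L/B\le\sqrt\eta/256.\tag{2}$$

We may assume that $B$ divides $T$. Otherwise replace each gate by $B$ copies, each carrying $1/B$ of the angle. This linear change of coordinates multiplies $T$ by $B$ and divides distances by $\sqrt B$.

Cut the gates into $B$ consecutive blocks of equal length. A *dyadic interval* is a set $J\subseteq\{1,\dots,B\}$ obtained by repeated halving, including the whole set. Given $\Delta\in\mathbb R^T$, put
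$$A_b=\sum_{t\in\text{block }b}\Delta_tH_t,\qquad A_J=\sum_{b\in J}A_b,\qquad A=\sum_{b=1}^BA_b,$$
and define $\chi_0=\psi_0$ and $\chi_b=(I-iA_b)\chi_{b-1}$.

**Lemma 2.** *Let $|\Delta|\le L/\sqrt T$. Then $\sum_b\|A_b\|\le L$, every product of consecutive factors $I-iA_b$ has norm at most 2, and $\|\psi(\Delta)-\chi_B\|\le L^2/B$.*

*Proof.* Let $d_b=\sum_{t\in\text{block }b}|\Delta_t|$, so that $\|A_b\|\le d_b$. Cauchy–Schwarz gives $\sum_bd_b\le L$ and $\sum_bd_b^2\le L^2/B$. Since $A_b$ is Hermitian, $\|I-iA_b\|\le e^{d_b^2/2}$, which bounds the products.

Scale the angles of block $b$ by a real parameter. The second derivative of the unitary of that block has norm at most $d_b^2$. By Taylor's formula this unitary is within $d_b^2/2$ of $I-iA_b$. Replacing the blocks one at a time costs at most $2\sum_bd_b^2/2\le L^2/B$. ∎

## 4 Abstracting the Semantics

We write $\mathsf E(\kappa)$ for any bound of the form $2^{O(\kappa\log^8\kappa)}$ with an absolute constant, and $d\psi_y$ for the differential of $\psi$ at $y$. This section proves the following.

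**Theorem 3 (Piecewise affine abstraction).** *There is a set $Y\subseteq K$ of at most $\mathsf E(\kappa)$ anchors, and a cover of $K$ by cells $K_y$, $y\in Y$, each cut out of $K$ by at most $\mathsf E(\kappa)$ half-spaces, such that for all $s\in K_y$*
$$\|\psi(s)-\psi(y)\|\le\frac{\sqrt\eta}2,\qquad\|\psi(s)-\psi(y)-d\psi_y(s-y)\|\le\frac\eta8.\tag{3}$$

By (1), it suffices to construct the cell of the anchor $0$ and then to choose the anchors. Sections 4.1–4.3 do the former and Section 4.4 the latter.

### 4.1 An Ellipsoid for Quantum States

Define
$$\Phi(X)=\frac1T\sum_tH_tXH_t,\qquad W=\sum_{k\ge0}2^{-k-1}\Phi^k(\psi_0\psi_0^*).$$
Then $W\succeq0$, $\operatorname{Tr}W\le1$ and $2W=\psi_0\psi_0^*+\Phi(W)$. For $v\in\mathbb R^T$ and $H_v=\sum_tv_tH_t$, Cauchy–Schwarz gives
$$H_vWH_v\preceq|v|^2\sum_tH_tWH_t\preceq2T|v|^2\,W.$$
The range of $W$ therefore contains $\psi_0$ and is invariant under every $H_t$. In the analysis we restrict to this range, where $W$ is invertible.

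For $0\le a\le\frac12$ define the ellipsoidal norm $\|\xi\|_a=\|W^{-a}\xi\|$. Its operator norm is $\|X\|_a=\|W^{-a}XW^a\|$. The facts above give
$$\|\xi\|\le\|\xi\|_a\le\|\xi\|_{1/2},\qquad\|\psi_0\|_{1/2}\le\sqrt2,\qquad\|H_v\|_{1/2}\le\sqrt{2T}\,|v|.\tag{4}$$

Let $\mu=2^{-8h^2}$ and choose any threshold in $[\mu/2,\mu]$. Let $P$ project onto the eigenvectors of $W$ with eigenvalue above the threshold. Its rank is at most $2/\mu$, whatever the values of $D$ and $T$.

### 4.2 A Sufficient Condition for Linearization

The next lemma is a discrete form of Young's estimate for iterated integrals [14], at the critical Hölder exponent $\frac12$, where a logarithm is lost.

**Lemma 4.** *Fix an operator norm, matrices $X_1,\dots,X_B$ and $0\le\omega\le1/(4h)$. For an interval $J$ let $X_J=\sum_{b\in J}X_b$, and let $\Pi_J$ be the product of the $I+X_b$, $b\in J$, with later factors on the left. Suppose that $\|X_J\|\le\omega\sqrt{|J|/B}$ for every dyadic $J$. Then*
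$$\|\Pi_{[1,B]}-I-X_{[1,B]}\|\le2h\omega^2,\qquad\|\Pi_{[1,b]}-I\|\le8\omega\quad\text{for all }b.$$

*Proof.* Put $E_J=\Pi_J-I$ and $R_J=E_J-X_J$. We show by induction that, for dyadic $J$ of size $2^l$,
$$\|R_J\|\le2l\omega^2|J|/B,\qquad\|E_J\|\le2\omega\sqrt{|J|/B}.$$
The second bound follows from the first because $2h\omega\le1$. For $l=0$ we have $R_J=0$. If $J$ has halves $J'$ and $J''$, then $R_J=R_{J'}+R_{J''}+E_{J''}E_{J'}$. Its norm is at most $2(l-1)\omega^2|J|/B+2\omega^2|J|/B$, as required.

A prefix $[1,b]$ is a disjoint union of dyadic intervals of distinct sizes. Hence
$$\|E_{[1,b]}\|\le\exp\Big(2\omega\sum_{l\ge0}2^{-l/2}\Big)-1\le e^{7\omega}-1\le8\omega,$$
where the last step uses $\omega\le1/36$. ∎

The key point is that the hypothesis of Lemma 4 needs to be checked only on the range of $P$. Put $\gamma=\sqrt\eta/(8h)$.

**Lemma 5.** *Let $|\Delta|\le L/\sqrt T$ and suppose that*
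$$\|PA_JP\|\le\gamma\sqrt{|J|/B}\quad\text{for every dyadic }J.\tag{5}$$
*Then $\|\psi(\Delta)-\psi_0\|\le\sqrt\eta/2$ and $\|\psi(\Delta)-\psi_0+iA\psi_0\|\le\eta/8$.*

*Proof.* Let $a=1/(4h)$, so that $B^{4a}=2$ and $\mu^a=B^{-2}$. Write $C_b=PA_bP$ and $C_J=PA_JP$.

*Step 1: pass to the ellipsoidal norm.* Since $P$ commutes with $W$, (4) gives $\|C_J\|_{1/2}\le2L$. Let $\theta_J$ be the right-hand side of (5). Then
$$2L/\theta_J\le2L\sqrt B/\gamma=16h\sqrt{\kappa B}\le hB\le B^2.$$
The three-lines theorem gives $\|C_J\|_a\le\theta_J(2L/\theta_J)^{2a}\le2\theta_J$. Together with (4) and Lemma 2, it also gives $\|A_b\|_a\le2L$.

*Step 2: the projected evolution.* Let $\phi_0=\psi_0$ and $\phi_b=(I-iC_b)\phi_{b-1}$. Apply Lemma 4 in the norm $\|\cdot\|_a$, with $X_b=-iC_b$ and $\omega=2\gamma$. Using $\|\psi_0\|_a\le\sqrt2$ and $h\ge9$, we obtain
$$\|\phi_b-\psi_0\|_a\le16\sqrt2\,\gamma\le\sqrt\eta/3,\qquad\|\phi_b\|_a\le2,\tag{6}$$
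$$\Big\|\sum_bC_b(\phi_{b-1}-\psi_0)\Big\|=\|\phi_B-\psi_0+iC_{[1,B]}\psi_0\|\le8\sqrt2\,h\gamma^2\le\eta/48.\tag{7}$$

*Step 3: leakage.* Let $Z_b=A_b-C_b=(I-P)A_b+PA_b(I-P)$. For every vector $\xi$ we have $\|(I-P)\xi\|\le\mu^a\|\xi\|_a$. Hence
$$\|Z_b\xi\|\le3LB^{-2}\|\xi\|_a.\tag{8}$$
Now $\chi_b-\phi_b=(I-iA_b)(\chi_{b-1}-\phi_{b-1})-iZ_b\phi_{b-1}$. Unrolling this recurrence and using Lemma 2, (6) and (8) gives
$$\|\chi_b-\phi_b\|\le B\cdot2\cdot3LB^{-2}\cdot2=12L/B.\tag{9}$$

*Step 4: conclusion.* By Lemma 2, (9), (6) and (2),
$$\|\psi(\Delta)-\psi_0\|\le L^2/B+12L/B+\sqrt\eta/3\le\sqrt\eta/2.$$
For the second claim, note that $\chi_B-\psi_0+iA\psi_0=-i\sum_bA_b(\chi_{b-1}-\psi_0)$. The last sum equals
$$\sum_bA_b(\chi_{b-1}-\phi_{b-1})+\sum_bZ_b(\phi_{b-1}-\psi_0)+\sum_bC_b(\phi_{b-1}-\psi_0).$$
The first term has norm at most $12L^2/B$, by Lemma 2 and (9). The second has norm at most $L\sqrt\eta/B\le L^2/B$, by (6) and (8). The third is bounded in (7). Adding the error of Lemma 2 gives a total of $14L^2/B+\eta/48\le\eta/8$. ∎

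### 4.3 Linear Constraints and Their Prices

We now enforce (5) by linear inequalities. The nets that we need come from the matrix multiplicative weights method [15, 16]. Carathéodory's theorem makes their size independent of the number of gates.

**Lemma 6.** *Let $G_1,\dots,G_q$ be Hermitian contractions on $\mathbb C^r$ and let $0<\alpha\le1$. For a density matrix $X$ put $v(X)=(\operatorname{Tr}XG_t)_{t\le q}$. One can list at most $(2r^4+3)^{4\alpha^{-2}\ln r}$ vectors such that every $v(X)$ is within $\alpha\sqrt q$ of one of them.*

*Proof.* The matrices $G_t\otimes G_t$ lie in a real space of dimension $r^4$. Their average is thus a convex combination of those indexed by a set $R$ with $|R|\le r^4+1$. Pairing both combinations with $(X-X')^{\otimes2}$ gives, for all density matrices $X$ and $X'$,
$$|v(X)-v(X')|^2\le q\max_{t\in R}\big(\operatorname{Tr}(X-X')G_t\big)^2.$$
Let $\rho_M=e^M/\operatorname{Tr}e^M$. List $v(\rho_M)$ for every sum $M$ of at most $4\alpha^{-2}\ln r$ terms $\pm\alpha G_t/2$ with $t\in R$.

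Given $X$, start from $M=0$. As long as some $G\in\{\pm G_t:t\in R\}$ has $\operatorname{Tr}(X-\rho_M)G>\alpha$, add $\alpha G/2$ to $M$. The potential $\ln\operatorname{Tr}e^M-\operatorname{Tr}XM$ is non-negative and starts at $\ln r$. By Golden–Thompson and the bound $e^z\le1+z+z^2$ for $|z|\le1$, one step changes it by at most
$$\frac\alpha2\operatorname{Tr}(\rho_M-X)G+\frac{\alpha^2}4<-\frac{\alpha^2}4.$$
The process therefore stops at a listed $M$, and then $|v(X)-v(\rho_M)|\le\alpha\sqrt q$. ∎

A *move* is a pair $(u,p)$ with $u\in\mathbb R^T$, $p>0$ and $|u|^2\le p$. We call $p$ its *price*. The next lemma says that cheap moves are few.

**Lemma 7.** *There is a number $\sigma>0$, depending only on $\kappa$, $\eta$ and $T$, with $L^2/(T\sigma^2)=O(\kappa h^8)$, such that every program has a set $\mathcal M$ of at most $\mathsf E(\kappa)$ moves with these properties:*

1. *$\sum_{(u,p)\in\mathcal M}e^{-p/\sigma^2}\le\frac12$.*
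2. *If $|\Delta|\le L/\sqrt T$ and $\langle u,\Delta\rangle\le p$ for all $(u,p)\in\mathcal M$, then (5) holds, even with $\gamma/2$ in place of $\gamma$.*

*Proof.* If $P=0$, no moves are needed. In general, let
$$S=\lceil\log_2(4L/\gamma)\rceil,\qquad\beta=\frac{\gamma}{12h\sqrt T}.$$
Since $4L/\gamma=32h\sqrt\kappa\le2h\sqrt B\le B$, we have $S\le h$ and $4^S=O(\kappa h^2)$.

Fix a dyadic $J$. Its blocks contain $q=|J|T/B$ gates. Apply Lemma 6 to the operators $G_t=PH_tP$ of these gates, acting on the range of $P$, with $\alpha=2^{-j}$ for $j=1,\dots,S$. Since $\ln r=O(h^2)$, we obtain lists $N_j$ of size $\exp(O(h^44^j))$. Put $N_0=\{0\}$, which is within $\sqrt q$ of every $v(X)$. Extend all vectors by zeros to $\mathbb R^T$.

For every $w\in N_j-N_{j-1}$ with $|w|\le3\cdot2^{-j}\sqrt q$, include the two moves
$$u=\pm\frac{4^j\beta}{3\sqrt q}\,w,\qquad p=4^j\beta^2.$$
They satisfy $|u|^2\le p$. Their two constraints say that $|\langle w,\Delta\rangle|\le3\beta\sqrt q$.

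There are fewer than $2B$ dyadic intervals. The number of moves with index $j$ is therefore at most $\exp(C_1h^44^j)$, for an absolute constant $C_1\ge1$. In particular $|\mathcal M|\le\exp(O(\kappa h^6))$. Put $\sigma^2=\beta^2/(2C_1h^4)$. Then $L^2/(T\sigma^2)=O(\kappa h^8)$, and the sum in property 1 is at most $\sum_{j\ge1}\exp(-C_1h^44^j)\le\frac12$.

For property 2, take a density matrix $X$ on the range of $P$ and choose $v_j\in N_j$ within $2^{-j}\sqrt q$ of $v(X)$. Each difference $v_j-v_{j-1}$ is one of the vectors $w$ above. Telescoping gives
$$|\operatorname{Tr}(XPA_JP)|=|\langle v(X),\Delta\rangle|\le3S\beta\sqrt q+2^{-S}\sqrt q\,|\Delta|\le\frac\gamma2\sqrt{q/T}.$$
Since $PA_JP$ is Hermitian, the maximum of the left-hand side over $X$ is its norm. Finally, $q/T=|J|/B$. ∎

### 4.4 Choosing the Anchors

*Proof of Theorem 3.* For $y\in K$, let $\mathcal M(y)$ be the set of moves of the recentred program $(\psi_0,H_1^y,\dots,H_T^y)$. Define
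$$K_y=\{s\in K:\ \langle u,s-y\rangle\le p\ \text{ for all }(u,p)\in\mathcal M(y)\}.$$
Lemmas 7 and 5, with (1), give (3) on $K_y$.

Build a tree whose nodes are pairs $(y,z)$ of an anchor and a *budget*. The root is $(0,z_0)$ with $z_0=L^2/T$. For each $(u,p)\in\mathcal M(y)$ with $p\le z$, the node $(y,z)$ has the child
$$\big(\mathrm{proj}_K(y+u),\ z-p\big),$$
where $\mathrm{proj}_K$ is the Euclidean projection. Let $Y$ be the set of anchors in the tree.

*The tree is small.* Give the node $(y,z)$ the weight $e^{(z-z_0)/\sigma^2}$. By property 1, the children of a node together have at most half of its weight. The total weight is thus at most 2. Every node has weight at least $e^{-z_0/\sigma^2}$, so there are at most $2e^{z_0/\sigma^2}=\mathsf E(\kappa)$ nodes.

*The cells cover $K$.* Fix $s\in K$. We descend the tree while maintaining $|s-y|^2\le z$, which holds at the root. If $s\notin K_y$, some move has $\langle u,s-y\rangle>p$. Projection onto $K$ does not increase the distance to $s$, so
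$$|s-\mathrm{proj}_K(y+u)|^2\le|s-y|^2-2\langle u,s-y\rangle+|u|^2\le z-p.$$
In particular $p\le z$, so the corresponding child exists, and it satisfies the invariant. Since the tree is finite, the descent ends at a node with $s\in K_y$. ∎

## 5 On the Precision and Size of the Abstraction

### 5.1 Soundness and Completeness

Theorem 3 defines an abstract value in a disjunctive domain of convex sets:
$$\mathcal R^\sharp=\bigcup_{y\in Y}\big\{\psi(y)+d\psi_y(s-y)+\xi:\ s\in K_y,\ \|\xi\|\le\eta/8\big\}.$$
It does not depend on the measurement.

**Corollary 8.** *The set $\mathcal R^\sharp$ contains $\psi(K)$, and each of its points is within $\eta/4$ of $\psi(K)$. For every Hermitian contraction $O$, the affine function $f_y(s)=f(y)+\langle\nabla f(y),s-y\rangle$ satisfies $|f-f_y|\le\eta/2$ on $K_y$.*

*Proof.* The first sentence follows from the second inequality in (3). With $e=\psi(s)-\psi(y)$, we have
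$$f(s)-f_y(s)=2\operatorname{Re}\big\langle O\psi(y),\,e-d\psi_y(s-y)\big\rangle+\langle e,Oe\rangle.$$
By (3), each of the two terms has absolute value at most $\eta/4$. ∎

### 5.2 Lower Bounds on the Number of Cells

Call a convex set of inputs *$\eta$-flat* if on it the final state is within $\eta/8$ of some affine map. Normalization limits the size of such sets. For two inputs $s,s'$ in an $\eta$-flat set, the vector $(\psi(s)+\psi(s'))/2$ is within $\eta/4$ of the unit vector $\psi((s+s')/2)$. Its squared norm is thus at least $1-\eta/2$, which gives
$$\operatorname{Re}\langle\psi(s),\psi(s')\rangle\ge1-\eta.\tag{10}$$

**Proposition 9.** *For all $0<\eta\le\frac12$ and $T\ge4$ there is an instance with $\kappa=16T$ whose input ball cannot be covered by fewer than $e^{\kappa/128}$ $\eta$-flat sets.*

*Proof.* Apply $\mathtt{Ry}[x_t]$ to qubit $t$ for $t=1,\dots,T$, and let $\epsilon^2=16\eta/T\le2$. Two corners of the ball that differ in $d$ coordinates give states with inner product $\cos^d\epsilon\le e^{-d\epsilon^2/2}$. For $d\ge T/4$ this is at most $e^{-2\eta}<1-\eta$. By (10), the corners in one flat set lie within Hamming distance $T/4$ of any one of them. By Hoeffding's inequality they form at most a fraction $e^{-T/8}$ of all corners. ∎

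The cells must also be relational, since boxes can be exponentially worse.

**Proposition 10.** *For every $T$ there is a two-qubit instance with $\epsilon T=\pi$ and $\mathrm{mg}^*=\frac12$ on which the interval verifier of [1] needs at least $2^T$ boxes. Every cover of its input ball by $\frac12$-flat boxes also has at least $2^T$ members.*

*Proof.* Apply $\mathtt{Ry}[x_1];\dots;\mathtt{Ry}[x_T]$ to one qubit. Apply a fixed $y$-rotation by $\pi/3$ to the other, which is the output qubit. With $g=\cos^2(\sum_tx_t/2)$, the two outcomes of class 0 have probabilities $\frac34g$ and $\frac34(1-g)$. Those of class 1 have probabilities $\frac14g$ and $\frac14(1-g)$.

Consider a box whose side lengths sum to at least $\pi$. On it, $g$ varies by at least $\frac12$. The verifier encloses each outcome probability in an interval and adds the intervals of each class. Even with exact enclosures, its lower bound for class 0 is at most $\frac38$ and its upper bound for class 1 is at least $\frac38$. So the box is not certified. The box also contains two inputs with orthogonal states, so by (10) it is not $\frac12$-flat.

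By the AM–GM inequality, every other box has volume less than $(\pi/T)^T$. The input ball has volume $(2\pi/T)^T$. ∎

On these instances, for fixed $\eta$, Theorem 3 uses a number of cells bounded independently of $T$.

## 6 Robustness Verification of VQC Classifiers

### 6.1 A Deterministic Verifier

**Proposition 11.** *Let a program of dimension $D$ and an observable be given explicitly, and let $K$ be the polytope of Section 3.1. In deterministic time $\mathsf E(\kappa)\cdot\mathrm{poly}(D,\mathrm{size})$ one can compute a number $\hat m$ and a point $\hat s\in K$ such that*
$$\hat m-\tfrac58\eta\ \le\ \min_Kf\ \le\ f(\hat s)\ \le\ \hat m+\tfrac58\eta.$$

*Proof.* Build the tree of Section 4.4. For each anchor, compute a rational affine function within $\eta/8$ of $f_y$ on $K$, and minimize it over $K_y$ by linear programming. Return the smallest value and a point that attains it. The inequalities follow from Corollary 8, since the cells cover $K$.

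At each anchor, $W$ is the solution of the linear system $2W-\Phi(W)=\psi_0\psi_0^*$. The remaining work consists of matrix exponentials, a spectral decomposition and the enumeration of Lemma 6. Projection onto $K$ averages the coordinates that belong to one feature and clips the result. The cost per anchor is therefore $\mathsf E(\kappa)\cdot\mathrm{poly}(D,\mathrm{size})$.

Finite precision suffices. Choose the threshold for $P$ at distance $\Omega(\mu/D)$ from the spectrum of $W$, so that $P$ depends stably on $W$. Round the $G_t$ to rational Hermitian contractions. Build each list with $\alpha/2$ in place of $\alpha$ and round its vectors. Round each move vector towards zero, which preserves $|u|^2\le p$. The spare factor 2 in Lemma 7 absorbs these errors once they are inverse polynomial in $D$, $T$, $1/\eta$ and $\mathsf E(\kappa)$. Prices, budgets and anchors are then rationals with a common denominator, and the argument of Section 4.4 applies to them exactly. ∎

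Taking $D=2^n$ proves Theorem 1(a). If $\hat m\ge\eta$, robustness is proved. If $\hat m\le-\eta$, the returned input is a counterexample. One of the two cases occurs whenever $|\mathrm{mg}^*|\ge2\eta$.

### 6.2 Removing the Dependence on the Number of Qubits

For a VQC, the matrix $W$ of Section 4.1 is a mixed state that is easy to sample. A quantum computer can use this to write down a small program with almost the same output on $K$.

**Theorem 12 (Compression).** *Given a VQC instance, a quantum algorithm running in time $2^{O(\kappa)}\mathrm{poly}(\mathrm{size},1/\eta)$ outputs an explicit program and observable of dimension $2^{O(\kappa)}\eta^{-O(1)}$. With probability at least $2/3$, their output is within $\eta/8$ of $f$ everywhere on $K$.*

*Proof.* Put
$$\zeta=\frac{\eta}{64(4L+2)},\qquad\lambda=\tfrac12\zeta^2e^{-64\kappa},\qquad N=\lceil10/\lambda^2\rceil.$$

*Sampling.* Choose $k\ge0$ with probability $2^{-k-1}$, and then $t_1,\dots,t_k$ independently and uniformly. The unit vector $v=H_{t_k}\cdots H_{t_1}\psi_0$ satisfies $\mathbb E\,vv^*=W$. Let $V$ be $N^{-1/2}$ times the matrix whose columns are $N$ independent samples. The expected squared Hilbert–Schmidt norm of $VV^*-W$ is at most $1/N$. By Markov's inequality, $W\preceq VV^*+\lambda I$ with probability at least $0.9$. Assume that this holds.

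*The small program.* Let $Q=V(V^*V+\lambda I)^{-1/2}$, which is a contraction. Define
$$\psi_0'=Q^*\psi_0,\qquad H_t'=Q^*H_tQ,\qquad O'=Q^*OQ.$$
The matrix $E=I-QQ^*$ equals $\lambda(VV^*+\lambda I)^{-1}$. Hence $EWE\preceq\lambda I$, that is, $\|E\xi\|\le\sqrt\lambda\,\|\xi\|_{1/2}$.

Fix $s\in K$, and form $A_b$ and $\chi_b$ with $\Delta=s$. By (4), Cauchy–Schwarz over the blocks, $B\le512\kappa$ and $L\le\sqrt\kappa$,
$$\sum_b\|A_b\|_{1/2}\le\sqrt{2B}\,L\le32\kappa.$$
Thus $\|\chi_b\|_{1/2}\le\sqrt2\,e^{32\kappa}$, and $\|E\chi_b\|\le\zeta$ for all $b$. The corresponding vectors $\chi_b'$ of the small program satisfy
$$Q^*\chi_b-\chi_b'=(I-iQ^*A_bQ)(Q^*\chi_{b-1}-\chi_{b-1}')-iQ^*A_bE\chi_{b-1}.$$
By Lemma 2, $\|Q^*\chi_B-\chi_B'\|\le2L\zeta$. Applying the last claim of Lemma 2 to both programs gives
$$\|\psi(s)-Q\psi'(s)\|\le2L^2/B+(2L+1)\zeta.$$
Both vectors have norm at most 1, and $f'(s)=\langle Q\psi'(s),OQ\psi'(s)\rangle$. Therefore
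$$|f(s)-f'(s)|\le4L^2/B+(4L+2)\zeta\le\eta/32.$$

*Estimating the matrices.* The small program is determined by $V^*V$, $V^*\psi_0$, $V^*OV$ and the matrices $V^*H_tV$. Each $H_t$ is a unitary with a polynomial-size circuit, and $O$ is half the difference of two such unitaries. With probability at least $0.9$, the sampled words have total length at most $10N$, and otherwise we abort. Hadamard tests then estimate all entries to within $\delta$, with joint probability at least $0.9$, in time $\mathrm{poly}(N,\mathrm{size},1/\delta)$.

The map $X\mapsto(X+\lambda I)^{-1/2}$ is $O(\lambda^{-3/2})$-Lipschitz on Hermitian matrices $X\succeq-\lambda I/2$. So we obtain $\psi_0'$, $O'$ and all $H_t'$ to within $\delta'=\delta\cdot\mathrm{poly}(N)$ in norm. We take Hermitian parts of the matrices and divide everything by $1+\delta'$ to restore the norm bounds. The output changes by $O((L+1)\delta')$ on $K$. This is at most $\eta/16$ for a suitable $\delta=1/\mathrm{poly}(N)$. ∎

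Applying Proposition 11 to the small program gives a total error of at most $\frac58\eta+\frac18\eta<\eta$. This proves Theorem 1(b). The quantum computer is used only to estimate amplitudes of circuits made of copies of the nominal circuit's prefixes, their inverses and Pauli or reflection gates. A classical simulator that estimates these amplitudes can replace it.

### 6.3 Hardness

**Theorem 13.** *There is a constant $\eta_0>0$ with the following property. From a 3-CNF formula with $\ell$ clauses and a rational $\eta\in(0,\eta_0]$, one can construct in polynomial time a one-qubit instance with $\kappa\le\ell\log^{O(1)}\ell$. It has $\mathrm{mg}^*\le-\eta$ if the formula is satisfiable, and $\mathrm{mg}^*\ge\eta$ otherwise.*

*Proof.* Take the multigraph of Section 2.2, with $m$ edges. By taking disjoint copies we may assume that $m$ exceeds any fixed constant. Put $g=c_1-c_0$ and $\eta_0=g/16$. Choose a rational $\epsilon$ such that $\tau=m\epsilon^2$ lies in $[4\eta/g,\,8\eta/g]$. Then $\tau\le\frac12$.

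There is one feature for each vertex, with nominal value 0. For each edge $\{j,l\}$, apply the group commutator
$$\mathtt{Ry}[-x_l]\,\mathtt{Rx}[-x_j]\,\mathtt{Ry}[x_l]\,\mathtt{Rx}[x_j]=I+\tfrac i2x_jx_lZ+O(\epsilon^3)=\mathtt{Rz}[-x_jx_l]+O(\epsilon^3).$$
A negated angle is obtained by conjugating the encoding gate with a fixed $z$-rotation by $\pi$. Errors add under products of unitaries, so the product over all edges is
$$\mathtt{Rz}[\theta(x)]+O(\tau\epsilon),\qquad\theta(x)=-\sum_{\{j,l\}}x_jx_l.$$
The function $\theta$ is multilinear, so it attains its maximum at a corner of the ball. This maximum is $\tau(2c-1)$, where $c$ is the fraction of edges in a maximum cut.

Let $\theta_0=\tau(c_0+c_1-1)$. Precede the commutators by a fixed $y$-rotation by $\pi/2$. Follow them by a $z$-rotation by $-\theta_0$ and an $x$-rotation by $-\pi/2$. The margin of class 0 is then
$$\sin(\theta_0-\theta(x))+O(\tau\epsilon),\qquad\text{where }|\theta_0-\theta(x)|\le2\tau\le1.$$
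If the formula is unsatisfiable, then $\theta_0-\theta(x)\ge g\tau$ on the whole ball. If it is satisfiable, then $\theta_0-\theta(x)\le-g\tau$ at some corner. Since $\epsilon\le m^{-1/2}$, the error term is at most $g\tau/4$ for large $m$. The claim on $\mathrm{mg}^*$ follows from $\sin(g\tau)-g\tau/4\ge g\tau/4\ge\eta$.

Finally, $T=4m$, so $\kappa=16m\tau/\eta\le128m/g$. ∎

For large enough $C$, an algorithm with first factor $2^{\kappa/\log^C\kappa}$, run with tolerance $\eta/2$, would decide 3-SAT in time $2^{o(\ell)}$. This completes the proof of Theorem 1. The lower bound holds both for fixed $\eta$ and, by taking $\eta=\eta_0/m$, for bounded $\epsilon T$. So neither the square in $(\epsilon T)^2$ nor the first power of $1/\eta$ can be lowered.

**Corollary 14.** *Fix a rational $0<\eta\le\eta_0$ and $\delta>0$, and consider instances of size polynomial in $T$. For $\epsilon\le(\log T)^{1/2-\delta}/T$, the problem $\eta$-RVVQC is PromiseBQP-complete. For $\epsilon\le(\log T)^{1/2+\delta}/T$, it is not in PromiseBQP unless the quantum ETH fails.*

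*Proof.* In the first range $\kappa\log^8\kappa=O(\log T)$, so Theorem 1(b) gives membership. Hardness holds already for $\epsilon=0$, where the problem is to evaluate a circuit.

For the second range, start from Theorem 13. Repeating every encoding gate $q$ times and dividing $\epsilon$ by $q$ changes neither $\epsilon T$ nor $\mathrm{mg}^*$. The instance enters the stated range with $T=2^{O(\kappa^{1/(1+2\delta)})}=2^{o(\ell)}$. ∎

## 7 Related Work

**VQC Verification.** The problem and the language are those of [1]. Andrews, Kim and Mishra [2] propagate intervals and affine forms through the state vector for certified training. Other methods perturb the quantum input state directly [3, 4], or certify classical inputs by smoothing [5] or by Lipschitz bounds [6]. For a ball of classical features, all of these provide sufficient conditions. We know of no earlier verifier that is complete up to a tolerance and whose exponential cost depends only on $\epsilon T$ and $\eta$.

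**Optimization of Parameterized Circuits.** Bittel and Kliesch [7] proved by a reduction from Max-Cut that training is NP-hard, and Koh et al. [8] extended hardness to local optimization. Sakos et al. [9] give a polynomial-time global approximation scheme for a constant number of independent parameters. Like ours, it has a quantum phase followed by a classical one. If trainable rotations are treated as encoding gates, Theorem 1 optimizes the margin over a trust region with any number of parameters.

Lerch et al. [10] construct Taylor surrogates that are uniformly accurate on boxes of radius $O(1/T)$. A surrogate evaluates the output, but minimizing it remains a non-convex problem. For constant $\epsilon T$ and $\eta$, it is natural to combine it with approximation schemes for smooth polynomial programs [11]. However, the Taylor coefficients can have total weight $e^{\Omega(\epsilon T)}$, which then enters the exponent of such a scheme. Sections 4.1 and 4.2 avoid this loss.

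**Techniques.** The ratio $L^2/\eta$ is familiar as the gate count of Campbell's randomized product formula [12]. Brandão and Harrow [13] optimize by enumerating sparse covering nets, after a sparsification step that plays the role of Carathéodory's theorem in Lemma 6. The potential argument in that lemma is standard [15, 16], and Lemma 4 adapts Young's argument [14]. Conjugating by a weight to control leakage follows Combes and Thomas [17]. The budget in Section 4.4 is the potential of the relaxation method for linear inequalities [18]. The compression in Section 6.2 is a regularized, randomly sampled form of quantum subspace expansion [19].

## 8 Conclusion

The worst-case cost of verifying a VQC is exponential in $(\epsilon T)^2/\eta$, up to logarithmic factors in the exponent. With a quantum computer, the rest of the cost is polynomial. The upper bound holds for any number of qubits and the lower bound for a single qubit. Unitarity, which makes interval analysis incomplete, is also what makes a small and nearly complete relational abstraction possible.

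**Future Directions.** Our constants are far too large for a direct implementation, and we report no experiments. A practical version would generate anchors lazily and prune them with bounds on the margin. We do not know whether any logarithmic factor in the exponent is necessary. The parameter $\kappa$ also ignores the architecture. For a single layer of product encodings, the margin is already nearly affine unless $\kappa=\Omega(T)$, so the gain lies with entangled and repeated encodings. It would be useful to refine $\kappa$ by locality, and to treat features that pass through a non-linear classical layer before they become angles.
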